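# Optimal Rates for Testing Forecast Rationality in Panels with Respondent-Specific Measures of Central Tendency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests of forecast rationality in a panel of $n$ independent respondents observed for $T$ waves. Each respondent minimizes her own fixed, unknown mixture of finitely many loss functions, such as those of the mean, the median and a fixed-bandwidth mode. For bounded identification functions and i.i.d. alternatives near a given rational design, we find the smallest detectable departure from rationality. It is governed by the dimension of the set of mixtures that rationalize the design. With $N=\min\{T,1+\log n\}$, its exact order is $(TN)^{-1/2}$ in dimension one and $(1+\log N)(TN)^{-1/2}$ in dimension two or more. In these cases, which include symmetric errors, the number of respondents helps only logarithmically. In dimension zero the order is $(nT)^{-1/2}$, up to a term exponentially small in $T$. For two measures we also describe the transition through weak identification. The rates are attained by tests that control size in finite samples.

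**J.E.L. Codes:** C12, C23, C53, D84

## 1 Introduction

A household asked to predict its income is seldom told which feature of its beliefs to report. Dimitriadis, Patton and Schmidt (2019), henceforth DPS, address this ambiguity by letting the forecaster minimize an unknown mixture of the loss functions for the mean, the median and a smoothed mode. The mixture weights are unidentified for symmetric distributions and may be only partially identified for skewed ones. Using Stock and Wright (2000), DPS show that rationality can be tested regardless.

Their test gives all respondents the same weights. If some rational respondents report means and others report medians or modes, it generally rejects, so a rejection does not separate irrationality from differing readings of the question. DPS regard arbitrary heterogeneity as infeasible in their short panel, and stratify on observed characteristics instead. This leaves open what a survey panel can reveal about rationality once each respondent may have her own measure.

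We find that the identification problem, which does not affect the rate of detection under common weights, now determines it. Consider a small departure from a rational design. Let $r$ be the dimension of the set of weights that rationalize that design, and let $N=\min\{T,1+\log n\}$. The smallest detectable departure has the following order (Theorem 2.3).

| Identified set | Example with three measures | Common weights | Respondent-specific weights |
|---|---|---|---|
| $r=0$ | skewed errors of varying shape | $(nT)^{-1/2}$ | $(nT)^{-1/2}$ plus a term exponentially small in $T$ |
| $r=1$ | skewed errors with a fixed law | $(nT)^{-1/2}$ | $(TN)^{-1/2}$ |
| $r\ge2$ | symmetric errors | $(nT)^{-1/2}$ | $(1+\log N)(TN)^{-1/2}$ |

Without point identification, $n$ respondents therefore improve on a single respondent by a factor of order at most $\sqrt{1+\log n}$. A small enough bias of order $1/T$, or $(\log T)/T$ when $r\ge2$, is reproduced exactly by a rational population, so no number of respondents reveals it. For two measures, Theorem 2.4 also covers weak identification. When $T\ge1+\log n$, the parametric rate returns once the measures are separated by a large multiple of $\sqrt{(1+\log n)/T}$.

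The lower bounds exploit the fact that rationality does not restrict how a predictive distribution responds to past outcomes. The upper bounds use two tests. The first chooses instruments wave by wave to limit each respondent's exposure to her unknown weights. The second rejects when too few respondents have unusually unlucky track records.

The results have the following scope. The identification functions are bounded and the bandwidth for the mode is fixed. The null allows arbitrary dependence across waves. The alternatives in the rate theorems are i.i.d., with finitely many observed states and an error density bounded below near zero. The rate-optimal tests are tuned to the design and the size of the departure, although their size does not depend on correct tuning. We do not determine sharp constants.

Our paper is related to work on forecast evaluation under unknown loss (Elliott et al., 2005), including studies that estimate a loss parameter for each forecaster (Elliott et al., 2008; Capistrán and Timmermann, 2009). The closest technical work concerns panels with feedback. Chamberlain (2022) showed that individual coefficients can destroy point identification under sequential moment restrictions. Lee (2025) derives bounds by optimizing such coefficients out of a moment function, as our first test does. Bonhomme et al. (2025) characterize the moment equalities that survive feedback in likelihood models. These are fixed-$T$ results. Chernozhukov et al. (2013) study how identified sets shrink with $T$ in other panel models. We know of no earlier matching bounds in $(n,T)$ for the present problem, nor of a rate governed by the dimension of the identified set of an incidental parameter. Ideas borrowed from other fields are credited where they appear.

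Section 2 presents the framework and the main results. Section 3 constructs rational populations that imitate biased ones, Section 4 presents the tests, and Section 5 concludes. All proofs are in the supplemental appendix.

## 2 Evaluating Forecasts from Heterogeneous Respondents

### 2.1 The Rationality Hypothesis

In wave $t=1,\dots,T$, respondent $i=1,\dots,n$ observes a state $Z_{it}\in\{1,\dots,k\}$ and issues a forecast $X_{it}$ of $Y_{i,t+1}$. The state might be an income class or the sign of a forecast revision. The data are the states and the errors $\varepsilon_{it}=X_{it}-Y_{i,t+1}$.

Let $V=(V_1,\dots,V_K)^\top$, with $K\ge2$, be a vector of identification functions, and let $\Theta$ be the unit simplex in $\mathbb R^K$. In DPS, $K=3$ and the components of $V(\varepsilon)$ are positive multiples of
$$\varepsilon,\qquad \operatorname{sign}(\varepsilon),\qquad \varepsilon\exp(-\varepsilon^2/2s^2).$$
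They identify the mean, the median and the generalized modal midpoint with bandwidth $s$.

**Assumption 2.1.** Errors lie in a fixed interval that contains $[-w,w]$, for some $w>0$, and on which $|V_j|\le1$ for all $j$. On $[-w,w]$ the functions $V_j$ are odd and are linearly independent in $L^2$.

The functions of DPS satisfy this assumption, after scaling, when errors are bounded. We maintain it throughout.

A respondent is *rational* if there are a filtration $(\mathcal F_{it})$ and an $\mathcal F_{i1}$-measurable $\theta_i\in\Theta$ such that $Z_{it}$ is $\mathcal F_{it}$-measurable, $\varepsilon_{it}$ is $\mathcal F_{i,t+1}$-measurable, and
$$\mathbb E\big[\theta_i^\top V(\varepsilon_{it})\,\big|\,\mathcal F_{it}\big]=0,\qquad t=1,\dots,T.\tag{2.1}$$
This is the first-order condition used by DPS, with an individual weight vector. We call the law of such a respondent's record $(Z_{it},\varepsilon_{it})_{t\le T}$ a *rational law*. The null hypothesis is
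$$\mathbb H_0:\quad\text{the respondents are independent and each is rational.}$$
A test has level $\alpha$ if it rejects with probability at most $\alpha$ throughout $\mathbb H_0$.

**Definition 2.2.** Fix a law of $Z$ with full support and a number $\underline f>0$. A *design* $P$ is a law of $(Z,\varepsilon)$ with this marginal whose conditional densities satisfy $f(\cdot\,|z)\ge\underline f$ on $[-w,w]$. Under $P$, observations are i.i.d. over $i$ and $t$. We write
$$b_P(z)=\mathbb E_P[V(\varepsilon)\,|\,Z=z],\qquad e_P(\theta)=\mathbb E\,\big|\theta^\top b_P(Z)\big|,\qquad \delta_P=\min_{\theta\in\Theta}e_P(\theta).$$

Thus $\delta_P$ is the violation of the moment condition under the most favorable measure of central tendency.

### 2.2 Detection Rates and the Identified Set

Let $P_0$ be a design with $\delta_{P_0}=0$. Its identified set $\Theta_0=\{\theta\in\Theta:e_{P_0}(\theta)=0\}$ is a polytope, whose dimension we denote by $r$. For a fixed $A\ge1$, the alternatives of size $\delta$ are the designs
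$$\mathcal A(\delta)=\Big\{P:\ \delta_P\ge\delta,\ \ \max_z\|b_P(z)-b_{P_0}(z)\|_\infty\le A\delta\Big\}.$$
Recall that $N=\min\{T,1+\log n\}$. For $a>0$ define
$$\rho_r(a)=\begin{cases}(nT)^{-1/2}+e^{-aT},&r=0,\\ (TN)^{-1/2},&r=1,\\ (1+\log N)\,(TN)^{-1/2},&r\ge2.\end{cases}$$

**Theorem 2.3.** *Let Assumption 2.1 hold and fix $P_0$, $A$ and $\alpha\in(0,1/3)$. There are $c,C>0$ such that, for all $n,T\ge1$ and $\delta\in(0,1]$:*

*(a) If $\delta\le c\,\rho_r(C)$, every level-$\alpha$ test of $\mathbb H_0$ has power at most $2\alpha$ against every $P\in\mathcal A(\delta)$.*

*(b) If $\delta\ge C\rho_r(c)$, some level-$\alpha$ test of $\mathbb H_0$ has power at least $1-\alpha$ against every $P\in\mathcal A(\delta)$.*

The two bounds have the same order when $r\ge1$. When $r=0$, both have order $(nT)^{-1/2}$ once $T$ exceeds a constant multiple of $1+\log n$. Part (a) applies to each alternative separately. It therefore covers ordinary departures, such as a constant bias added to symmetric errors, even when the tester knows the alternative.

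The alternatives exist under the usual order condition $k\ge K-r$. The vectors $b_{P_0}(z)$ span at most $K-1-r$ dimensions, so $\sum_zs_zb_{P_0}(z)=0$ for some $s\ne0$. Adding $A\delta\operatorname{sign}(s_z)$ to every coordinate of $b_{P_0}(z)$ gives $\delta_P\ge A\delta\min_z\mathbb P(Z=z)$. For small $\delta$, Lemma S.1 realizes this change whenever $P_0$ satisfies the density bound with slack.

### 2.3 Weak Identification

For two measures, the strength of identification is summarized by
$$\kappa_P=\mathbb E\,\big|b_{P,2}(Z)-b_{P,1}(Z)\big|\in[0,2],$$
which vanishes for symmetric errors. Define
$$\rho(\kappa,a)=(nT)^{-1/2}+(TN)^{-1/2}\exp\big(-a\kappa\sqrt{TN}\big).$$

**Theorem 2.4.** *Let Assumption 2.1 hold with $K=2$, and fix $\alpha\in(0,1/3)$. There are $c,C>0$ such that, for all $n,T\ge1$ and every design $P$:*

*(a) If $\delta_P\le c\,\rho(\kappa_P,C)$, every level-$\alpha$ test of $\mathbb H_0$ has power at most $2\alpha$ against $P$.*

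*(b) If $\delta_P\ge C\rho(\kappa_P,c)$, some level-$\alpha$ test of $\mathbb H_0$, depending on $P$ only through $b_P$, has power at least $1-\alpha$ against $P$.*

The bounds agree up to constants, including the one in the exponent. For $T\ge1+\log n$, the logarithmic rate holds while $\kappa_P$ is of order $(TN)^{-1/2}$, and the parametric rate holds once $\kappa_P$ is a large multiple of $\sqrt{N/T}$. A large pooled sample can thus distinguish the mean from the median precisely while they remain too close for the parametric rate to apply.

## 3 Rational Populations That Look Biased

We begin with an example. Suppose errors are i.i.d. with density $f(\varepsilon)=(1+3\delta\varepsilon)/2$ on $[-1,1]$, where $0<\delta<1/(12T+3)$. Both their mean and their median are positive. Put $\pi_0=1/2$ and
$$\pi_t=\frac{\pi_{t-1}+6\delta\operatorname{sign}(\varepsilon_t)-9\delta\varepsilon_t}{1+3\delta\varepsilon_t}.$$
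Each step has size at most $6\delta/(1-3\delta)$, so $\pi_t$ remains in $(0,1)$ for $T$ waves.

Give half of the population the predictive density $f\,\pi_t/\pi_{t-1}$, viewed as a function of $\varepsilon_t$. Give the other half $f\,(1-\pi_t)/(1-\pi_{t-1})$. Direct integration shows that the first density has mean zero and the second has median zero, so everyone is rational. The density of an observed record is nevertheless
$$\big(\pi_T+1-\pi_T\big)\prod_tf(\varepsilon_t)=\prod_tf(\varepsilon_t),$$
which is exactly the biased law.

Here $\pi_t$ is the observer's posterior probability that the respondent reports her mean. Recovering types from a martingale of posteriors is the splitting device of Aumann and Maschler (1995). Concealing the bias forces the posterior to move, and the imitation lasts while the posterior remains nondegenerate. Write $P^T$ for the law of one record under $P$.

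**Theorem 3.1.** *Let Assumption 2.1 hold and fix $\alpha\in(0,1)$. There are $c>0$ and $C\ge1$ with the following property. Suppose that a design $P$ satisfies one of:*

*(a) $K=2$, $\ \delta_P\le c\,(TN)^{-1/2}\exp(-C\kappa_P\sqrt{TN})$, and either $N=T$ or $\kappa_P^2T\le N$.*

*(b) $K=3$ and $\max_z\|b_P(z)\|\le c\,(1+\log N)(TN)^{-1/2}$.*

*Then some rational law is within total variation distance $\alpha/n$ of $P^T$. If $N=T$, then $P^T$ is itself a rational law.*

Part (a) needs only two types. Part (b) uses a triangle of types, which provides an additional freedom. The correction required of each type can be spread so that, to first order, the posterior concentrates no faster as it becomes more concentrated. This extends the exact imitation from order $1/\delta$ waves to order $\log(1/\delta)/\delta$ waves.

## 4 Rationality Tests with Respondent-Specific Measures

### 4.1 A Test Based on Adaptive Instruments

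We drop the index $i$ when discussing one respondent. Let $\eta_t\ge0$ depend on her record before wave $t$. Let the instrument $H_t$, with $|H_t|\le\eta_t$, depend on that record and on $Z_t$. For a fixed $\gamma>0$ define
$$G_t(\theta)=\sum_{s\le t}H_s\,\theta^\top V(\varepsilon_s),\qquad S=\min_{\theta\in\Theta}G_T(\theta)-\frac\gamma2\sum_{t\le T}\eta_t^2.$$
The test rejects if
$$\gamma\sum_{i=1}^nS_i\ge\log(1/\alpha).\tag{4.1}$$

The minimum gives each respondent the benefit of her most favorable measure. To reduce the cost of doing so, we choose instruments by regularized minimization, a standard method of online learning (Cesa-Bianchi and Lugosi, 2006). Deshpande et al. (2018) use predictable weights for a related purpose in adaptive regression.

Take measurable functions $h(\theta,z)\in[-1,1]$, $e(\theta)>0$ and $\eta(\theta)\ge0$, and a strictly convex, continuously differentiable potential $u\ge0$ on $\Theta$. Write
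$$D_u(\theta',\theta)=u(\theta')-u(\theta)-\nabla u(\theta)^\top(\theta'-\theta).$$
For constants $\omega\in(0,1]$ and $\Lambda>0$, we require for all $\theta,\theta'\in\Theta$ that
$$D_u(\theta',\theta)\ge\eta(\theta)\Big(\|\theta'-\theta\|_1-\frac{e(\theta)}4\Big),\qquad \eta(\theta)e(\theta)\ge4\omega u(\theta),\qquad \eta(\theta)\le\Lambda e(\theta).\tag{4.2}$$
Put $d_t=(1+\omega)^{-\max\{0,\,t-\lfloor T/2\rfloor\}}$ and $\gamma=1/(4\Lambda)$, and choose
$$\hat\theta_t=\operatorname*{arg\,min}_{\theta\in\Theta}\big\{G_{t-1}(\theta)+d_tu(\theta)\big\},\qquad \eta_t=d_t\,\eta(\hat\theta_t),\qquad H_t=\eta_t\,h(\hat\theta_t,Z_t).\tag{4.3}$$

**Theorem 4.1.** *Under Assumption 2.1, the test (4.1) has level $\alpha$ for every choice of instruments. Suppose that the instruments satisfy (4.2)–(4.3), and put*
$$m=\min u-\exp(-\omega T/4)\max u+\frac T8\inf(\eta e).$$
*If $nm/\Lambda\ge8\log(1/\alpha)$, the test has power at least $1-\alpha$ against every design with $\mathbb E_P[h(\theta,Z)\,\theta^\top V(\varepsilon)]\ge e(\theta)$ for all $\theta\in\Theta$.*

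A quadratic potential gives the rate for $r=0$. Potentials with exponential growth give the rates for $r=1$ and for weak identification. They place most of the weight on the few respondents whose records nearly reveal their measure, which explains the appearance of $\log n$.

### 4.2 A Test Based on Missing Track Records

Let $h_{it}\in[-1,1]$ be any function of the respondent's past record and current state. Put $\lambda=\sqrt{\alpha N/(11T)}$ and
$$M_i(\theta)=\prod_{t=1}^T\big(1-\lambda h_{it}\,\theta^\top V(\varepsilon_{it})\big).$$
This is a test martingale of the kind studied by Casgrain et al. (2024), for which large values normally count against the null. We instead bet *against* the suspected bias, and reject if
$$\frac1n\sum_{i=1}^n\max_{\theta\in\Theta}M_i(\theta)\le\frac12.\tag{4.4}$$
In a rational population, chance produces enough records on which the bet pays off to keep average wealth near one. A common bias makes those records too rare.

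**Theorem 4.2.** *Under Assumption 2.1, the test (4.4) has level $\alpha$. There is a constant $C$, depending only on $K$ and $\alpha$, such that its power is at least $1-\alpha$ whenever, almost surely, for all $i$ and all $\theta\in\Theta$,*
$$\frac1T\sum_{t=1}^T\mathbb E\big[h_{it}\,\theta^\top V(\varepsilon_{it})\,\big|\,(Z_{is},\varepsilon_{is})_{s<t}\big]\ \ge\ C\,\frac{1+\log N}{\sqrt{TN}}.$$

This test needs no input beyond the instrument. Its power guarantee allows dynamic and heterogeneous alternatives, provided that the bias has a common direction.

## 5 Conclusion

Allowing each respondent her own measure of central tendency leaves rationality testable, but changes what makes a survey informative. For the bounded, i.i.d. alternatives considered here, point identification of the measure preserves the parametric rate with logarithmically many waves. Under partial identification or symmetry, additional respondents contribute only logarithmically, and small biases can be exactly consistent with rationality. In these cases it is far more valuable to follow respondents for longer, or to secure a common interpretation of the question, than to recruit more of them.

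---

# Supplementary Material

Section S.1 proves the theorems, using lemmas from Section S.2. The constants $c,C$ may change between occurrences and never depend on $n$, $T$, $\delta$ or the alternative. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal H_t=\sigma(Z_s,\varepsilon_s:s\le t)$, and $b=b_P$. We use three standard facts.

- *Hoeffding's (1963) lemma.* If $\xi$ has mean zero and lies in an interval of length $2\eta$, then $\mathbb E e^{\gamma\xi}\le e^{\gamma^2\eta^2/2}$.
- *The Azuma–Hoeffding inequality.* A martingale that starts at zero and has increments bounded by $\sigma$ reaches $x>0$ within $T$ steps with probability at most $\exp(-x^2/(2T\sigma^2))$.
- *Hoffman's (1952) bound.* The distance from a point to the nonempty solution set of a fixed finite linear system is at most a constant times the largest violation of its constraints.

## S.1 Proofs

**Proof of Theorem 3.1(a).** Write $\delta=\delta_P$ and $\kappa=\kappa_P$. Let $\theta^0$ minimize $e_P$ and let $\theta^1$ be a vertex farthest from it. Then $|\det(\theta^0,\theta^1)|\ge1/2$, and in every state
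$$|\theta^{0\top}b(z)|\le C\delta,\qquad \|b(z)\|\le C(\delta+\kappa).$$
Define $a(z)\in\mathbb R^2$ by $\theta^{1\top}a(z)=0$ and $\theta^{0\top}a(z)=\theta^{0\top}b(z)$, so that $\|a(z)\|\le C\delta$.

Put $\sigma=\kappa+(TN)^{-1/2}\le3$ and $B=C_1\sigma\sqrt{TN}\ge C_1$, with $C_1$ chosen below. Let $q_t$ and $\zeta_t$ be the functions of Lemma S.1 evaluated at $(Z_t,\varepsilon_t)$. Set
$$\pi_0=e^{-2B},\qquad \pi_t=\pi_{t-1}(1+q_t)+a(Z_t)^\top\zeta_t.$$
Let $\tau$ be the first time that $\pi_t$ leaves $[e^{-3B},e^{-B}]$, or $T$ if it does not leave earlier.

Suppose that $\delta\le c_1\sigma e^{-3B}$ for a small constant $c_1$. Since $B=C_1(1+\kappa\sqrt{TN})$, this follows from the hypothesis with suitable $c$ and $C$. For $t\le\tau$, the variable $x_t=\pi_t/\pi_{t-1}-1$ has conditional mean zero and satisfies $|x_t|\le C\sigma$ and $1+x_t\ge c$, with constants independent of $C_1$. For large $C_1$ it follows that $0<\pi_t\le Ce^{-B}<1$.

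Give $\theta^1$ prior mass $\pi_0$ and $\theta^0$ the rest. Put $L_t(\theta^1)=\pi_t/\pi_0$ and $L_t(\theta^0)=(1-\pi_t)/(1-\pi_0)$. By Lemma S.1,
$$\mathbb E_P[\pi_t\,|\,\mathcal H_{t-1},Z_t]=\pi_{t-1},\qquad \mathbb E_P[\pi_tV(\varepsilon_t)\,|\,\mathcal H_{t-1},Z_t]=a(Z_t).$$
The definition of $a$ now gives all the conditions of Lemma S.2. It remains to bound $P^T(\tau<T)$.

We have $|\log(1+x_t)|\le C\sigma$. If $N=T$, then $B=C_1\sigma T$, so exit is impossible for large $C_1$.

Otherwise $N=1+\log n$, and $\kappa^2T\le N$ gives $\sigma\le2\sqrt{N/T}$. Hence
$$\sum_{t\le\tau}|\log(1+x_t)-x_t|\le C\sigma^2T\le B/2$$
for large $C_1$. Exit then requires $|\sum_{t\le\tau}x_t|\ge B/2$. By the Azuma–Hoeffding inequality this has probability at most $2\exp(-cC_1^2N)$, which is at most $\alpha/n$ for large $C_1$. ∎

**Proof of Theorem 3.1(b).** Write $\delta=\max_z\|b(z)\|$ and suppose $\delta\le c_1(1+\log N)/\sqrt{TN}$, with $c_1$ small. Let $\mu$ be uniform on the triangle $\Theta$. Set $L_0=1$ and $R_t=\int L_t^2\,d\mu$.

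In wave $t$, apply Lemma S.3 to $L_{t-1}$ and $b(Z_t)$ to obtain a field $g_t$. Put
$$\beta_t(\theta)=g_t(\theta)-b(Z_t),\qquad L_t(\theta)=L_{t-1}(\theta)\big(1+\beta_t(\theta)^\top\zeta_t\big).$$
Stop at the first time $\tau$ at which $R_t>\bar R:=eN^{1/8}$, or at $T$.

For $t\le\tau$, using $T\ge N$,
$$|\beta_t^\top\zeta_t|\le C\bar R^2\delta\le Cc_1(1+\log N)N^{-3/4}\le1/2,$$
so $L_t$ is positive and bounded. We also have $\theta^\top(b(Z_t)+\beta_t(\theta))=0$ and $\int\beta_tL_{t-1}\,d\mu=0$. The conditions of Lemma S.2 therefore hold.

Let $v_t=R_{t-1}^{-1}\int\beta_tL_{t-1}^2\,d\mu$. Lemma S.3 gives $\|v_t\|\le C\delta$, with no dependence on $R_{t-1}$. Expanding the square,
$$R_t\le R_{t-1}\big(1+2v_t^\top\zeta_t+C\bar R^4\delta^2\big).$$
For small $c_1$ we have $CT\bar R^4\delta^2\le Cc_1^2(1+\log N)^2N^{-1/2}\le1/2$. Consequently
$$\log R_t\le\frac12+\sum_{s\le t}2v_s^\top\zeta_s.$$
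The sum is a martingale with increments bounded by $C\delta$, and $R_t>\bar R$ requires it to exceed $(1+\log N)/8$.

If $N=T$, the sum is at most $Cc_1(1+\log N)$, so this is impossible for small $c_1$. Otherwise the probability is at most $\exp(-cN/c_1^2)\le\alpha/n$. ∎

**Proof of Theorem 4.1.** Under $\mathbb H_0$, the increments of $G_t(\theta_i)$ have conditional mean zero and lie in $[-\eta_t,\eta_t]$. Since $\min G_T\le G_T(\theta_i)$, Hoeffding's lemma gives $\mathbb E e^{\gamma S_i}\le1$. Independence and Markov's inequality give level $\alpha$.

For the power, put $e_t=e(\hat\theta_t)$ and
$$\Phi_t=\min_\Theta(G_t+d_tu),\qquad \Phi_t^-=\min_\Theta(G_{t-1}+d_tu).$$
Since $d_{t-1}-d_t\le\omega d_t$, evaluation at $\hat\theta_t$ and the second condition in (4.2) give
$$\Phi_{t-1}\le\Phi_t^-+\eta_te_t/4.$$
Since $G_{t-1}$ is linear, optimality of $\hat\theta_t$ and the first condition in (4.2) give, for every $\theta\in\Theta$,
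$$G_{t-1}(\theta)+d_tu(\theta)\ge\Phi_t^-+d_tD_u(\theta,\hat\theta_t)\ge\Phi_t^-+\eta_t\|\theta-\hat\theta_t\|_1-\eta_te_t/4.$$
Also $H_t\theta^\top V(\varepsilon_t)\ge H_t\hat\theta_t^\top V(\varepsilon_t)-\eta_t\|\theta-\hat\theta_t\|_1$. Combining these inequalities yields
$$\Phi_t\ge\Phi_{t-1}+H_t\hat\theta_t^\top V(\varepsilon_t)-\eta_te_t/2.$$

Let $W=\sum_t\big(H_t\hat\theta_t^\top V(\varepsilon_t)-\eta_te_t\big)$. The third condition in (4.2) gives $\gamma\eta_t^2\le\eta_te_t/4$. Summing over $t$,
$$S\ge\min u-d_T\max u+\frac14\sum_t\eta_te_t+W+\frac\gamma2\sum_t\eta_t^2\ \ge\ m+W+\frac\gamma2\sum_t\eta_t^2,$$
because $d_T\le\exp(-\omega T/4)$ and $\sum_{t=1}^Td_t\ge T/2$.

Given $\mathcal H_{t-1}$, the $t$-th increment of $W$ has nonnegative mean under $P$ and lies in an interval of length $2\eta_t$. Hoeffding's lemma gives $\mathbb E_Pe^{-\gamma S}\le e^{-\gamma m}$. The probability of not rejecting is thus at most $\alpha^{-1}e^{-n\gamma m}\le\alpha$. ∎

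**Proof of Theorem 4.2.** Under $\mathbb H_0$, the variables $M_i(\theta_i)$ are independent with mean one, and
$$\mathbb E\,M_i(\theta_i)^2\le(1+\lambda^2)^T\le(en)^{\alpha/11}\le1+\alpha en/11.$$
By Chebyshev's inequality, their average is at most $1/2$ with probability at most $4e\alpha/11<\alpha$. This proves the level.

For the power, we use log-concavity of wealth on the simplex, as in Cover (1991). Let $J=\lceil\sqrt N\rceil$ and $\Theta_J=\Theta\cap J^{-1}\mathbb Z^K$, and let $\theta^*$ maximize $M_i$. Rounding coordinates up or down gives $\theta'\in\Theta_J$ whose support is contained in that of $\theta^*$, with $\|\theta'-\theta^*\|_1\le K/J$.

The derivative of $\log M_i$ at $\theta^*$ in the direction $\theta'-\theta^*$ is zero, because small moves in both senses remain in $\Theta$. As $\lambda\le1/2$, the second derivative along the segment is at least $-4\lambda^2TK^2/J^2\ge-K^2$. Hence
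$$\max_\Theta M_i\le e^{K^2/2}\sum_{\theta\in\Theta_J}M_i(\theta).$$

Let $\delta$ be the lower bound in the hypothesis, and let $a_t(\theta)$ be the conditional means appearing there. Since $(1-x)e^x\le1$, iterated conditioning gives
$$\mathbb E\Big[M_i(\theta)\exp\Big(\lambda\sum_ta_t(\theta)\Big)\Big]\le1.$$
Thus $\mathbb EM_i(\theta)\le e^{-\lambda T\delta}$, and
$$\mathbb E\max_\Theta M_i\le e^{K^2/2}(J+1)^{K-1}\exp\big(-\delta\sqrt{\alpha TN/11}\big).$$
This is at most $\alpha/2$ when $C$ is large. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.4.** Write $\delta=\delta_P$, $\kappa=\kappa_P$ and $\theta=(1-x,x)$. Let $\theta^0=(1-x_0,x_0)$ minimize $e_P$.

*(a)* It suffices to treat the two terms of $\rho$ separately. Suppose first that $\delta\le c(nT)^{-1/2}$. Put $\beta(z)=-(\theta^{0\top}b(z))(1,1)^\top$. I.i.d. observations with conditional density $(1+\beta^\top\zeta)f$ are rational for $\theta^0$. Their Kullback–Leibler divergence from $P$ is at most $C\delta^2$ per observation. By Pinsker's inequality, the two panel laws are within total variation distance $\alpha$.

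Suppose next that $\delta\le c(TN)^{-1/2}\exp(-C\kappa\sqrt{TN})$. If $N=T$ or $\kappa^2T\le N$, Theorem 3.1(a) gives a panel law in $\mathbb H_0$ within distance $n\cdot\alpha/n=\alpha$. Otherwise $\kappa\sqrt{TN}>N=1+\log n$, and the first case applies. In all cases the power is at most $2\alpha$.

*(b)* Take $h(\theta,z)=\operatorname{sign}(\theta^\top b(z))$. Then
$$\mathbb E_P[h(\theta,Z)\,\theta^\top V(\varepsilon)]=e_P(\theta)\ge\max\{\delta,\ \kappa|x-x_0|-\delta\}\ge\frac{\delta+\kappa|x-x_0|}3.$$

*Quadratic potential.* The following calculation holds for any $K$. Suppose that Theorem 4.1 is applied with $e(\theta)=c(\delta+\kappa\|\theta-\theta^0\|)$, where $0<\kappa\le2$. Take $u=\|\theta-\theta^0\|^2$ and $\eta=e/K$. Because $D_u\ge\|\theta'-\theta\|_1^2/K$, the conditions (4.2) hold with $\omega=c\kappa^2$ and $\Lambda=1$. Moreover $m\ge cT\delta^2-2\exp(-c\kappa^2T)$. The power is therefore at least $1-\alpha$ if
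$$T\delta^2\ge C\big(n^{-1}+\exp(-c\kappa^2T)\big).\tag{S.1}$$
If $\kappa^2T\ge C_1N$ for a large constant $C_1>4$, then $N<T$. Hence $N=1+\log n$ and $\exp(-c\kappa^2T)\le1/n$, and the hypothesis implies (S.1).

*The case $\kappa^2T<C_1N$.* Let $\nu=c_1\sqrt{N/T}$, with $c_1\le1$ chosen below, and let $\kappa'=\min\{\kappa,\nu/2\}$. For $\delta'>0$ set
$$\ell(x)=\frac{\delta'+\kappa'|x-x_0|}\nu,\qquad e=\frac{\nu\ell}3,\qquad u(x)=\cosh\Big(\int_{x_0}^x\frac{dy}{\ell(y)}\Big).$$
This $e$ is at most $e_P$ provided that $\delta'\le\delta$. By Lemma S.4, the first condition in (4.2) holds with $\eta=cue/\ell^2$. The second then holds with $\omega=4c_2\nu^2$, for an absolute constant $c_2\le1/4$.

Put $B=\omega T/4=c_2c_1^2N\le N/4$ and $s=\kappa'B/\nu\le B/2$. Choose
$$\delta'=\frac\nu B\cdot\frac s{\exp(s)-1},$$
where the last factor is one at $s=0$. Then $\int_0^1\nu(\delta'+\kappa'y)^{-1}dy=B$, so $1\le u\le\exp(B)$. Also
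$$\frac\nu B\exp(-s)\le\delta'\le\frac\nu B\exp(-s/2).$$
We may therefore take $\Lambda=B^2\exp(2B)$, and $m\ge\omega T/2=2B$.

Since $n\ge\exp(N-1)$,
$$n\exp(-N/2)\ge N/2.\tag{S.2}$$
Thus $nm/\Lambda\ge N/B=1/(c_2c_1^2)$, which exceeds $8\log(1/\alpha)$ for small $c_1$.

With $c_1$ fixed, $\kappa^2T<C_1N$ implies $\kappa'\ge c\kappa$. Hence $\delta'\le C(TN)^{-1/2}\exp(-c\kappa\sqrt{TN})\le\delta$, and Theorem 4.1 applies. ∎

**Proof of Theorem 2.3.** *(a)* Affinely independent points $\theta^1,\dots,\theta^j$ of $\Theta$ are linearly independent. The vector $\tilde V=(\theta^{1\top}V,\dots,\theta^{j\top}V)^\top$ therefore satisfies Assumption 2.1, and its null hypothesis is contained in $\mathbb H_0$. We choose the points depending only on $P_0$, and mark quantities computed from $\tilde V$ with a tilde.

If $r\ge2$, take three such points in $\Theta_0$. Then $\|\tilde b_P(z)\|_\infty\le A\delta$, and Theorem 3.1(b) gives a panel law in $\mathbb H_0$ within total variation distance $\alpha$ of the alternative.

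If $r=1$, take two points in $\Theta_0$. Then $\tilde\delta_P\le A\delta$ and $\tilde\kappa_P\le2A\delta$. For small $c$ we have $\tilde\kappa_P\sqrt{TN}\le1$, and Theorem 2.4(a) applies.

If $r=0$, take the point of $\Theta_0$ and one other point. Then $\tilde\delta_P\le A\delta$ and $\tilde\kappa_P\le2$. The second term in $\rho(\tilde\kappa_P,C)$ is at least $T^{-1}\exp(-2CT)\ge\exp(-(2C+1)T)$, so Theorem 2.4(a) applies again.

*(b)* In the distance $\max_z\|b_P(z)-b_{P'}(z)\|_\infty$, the set $\mathcal A(\delta)$ has a $\delta/4$-net contained in it, of cardinality bounded in terms of $A$, $K$ and $k$. By a Bonferroni correction, it suffices to find, at an arbitrary fixed level, a test for all designs within $\delta/4$ of one net point $P'$.

If $r\ge2$, the minimax theorem gives a function $h(z)\in[-1,1]$ with
$$\min_\theta\mathbb E[h(Z)\,\theta^\top b_{P'}(Z)]=\delta_{P'}\ge\delta.$$
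Under $P$ the minimum is at least $3\delta/4$, and Theorem 4.2 applies.

If $r\le1$, take $h(\theta,z)=\operatorname{sign}(\theta^\top b_{P'}(z))$. Hoffman's bound gives $e_{P_0}(\theta)\ge c\operatorname{dist}(\theta,\Theta_0)$. Since $e_{P'}\ge\max\{\delta,\ e_{P_0}-A\delta\}$,
$$\mathbb E_P[h(\theta,Z)\,\theta^\top V(\varepsilon)]\ge e_{P'}(\theta)-\delta/4\ge c_0\big(\delta+\operatorname{dist}(\theta,\Theta_0)\big)$$
for some $c_0\in(0,1]$. For $r=0$, the claim follows from (S.1) with $\kappa=1$.

For $r=1$, choose orthonormal coordinates $(x,y)$ on the affine hull of $\Theta$ so that $\Theta_0$ lies on the $x$-axis. We may take $e=c_0(\delta+\|y\|)$. Let $a=\min\{1/\delta,N/4\}$ and $\ell=1/a+\|y\|$, so that $c_0a\delta\le e/\ell\le1$.

Use the potential in Lemma S.4(b), normalized by $\min u=1$. The function $\log u$ is $\sqrt2a$-Lipschitz and $\Theta$ has diameter $\sqrt2$, so $\max u\le\exp(2a)$. The conditions (4.2) hold with
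$$\eta=cue/\ell^2,\qquad \omega=ca^2\delta^2,\qquad \Lambda=a^2\exp(2a).$$
If $\delta\ge C(TN)^{-1/2}$, then $a\delta^2T\ge\min\{C,C^2/4\}$. For large $C$ this gives $\omega T/4\ge2a$, and hence $m\ge cTa^2\delta^2$. By (S.2),
$$nm/\Lambda\ge cnT\delta^2\exp(-2a)\ge cTN\delta^2/2\ge cC^2/2.$$
Theorem 4.1 applies once $C$ is large. ∎

## S.2 Technical Lemmas and Their Proofs

**Lemma S.1.** *For every design there are functions $\zeta(z,\varepsilon)\in\mathbb R^K$ and $q(z,\varepsilon)\in\mathbb R$ such that*
$$\mathbb E_P[\zeta\,|Z]=0,\qquad \mathbb E_P[\zeta V^\top|Z]=I,\qquad \|\zeta\|\le C,$$
$$\mathbb E_P[q\,|Z]=0,\qquad \mathbb E_P[(1+q)V\,|Z]=0,\qquad 1+q\ge c,\qquad |q|\le C\|b(Z)\|.$$

*Proof.* The matrix $\Sigma=\int_{-w}^wVV^\top d\varepsilon$ is invertible, and $\int_{-w}^wV\,d\varepsilon=0$ by oddness. So $\zeta=\Sigma^{-1}V\,\mathbf 1_{[-w,w]}/f$ has the stated properties.

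In states where $\|b\|\sup\|\zeta\|\le1/2$, take $q=-b^\top\zeta$. In the remaining states $\|b\|$ is bounded away from zero, and we take
$$1+q=s+(1-s)\frac{\mathbf 1_{[-w,w]}}{2wf}-s\,b^\top\zeta.$$
For a small constant $s>0$, the last two terms have a nonnegative sum, so $s\le1+q\le C$. The moment identities follow by integration. ∎

**Lemma S.2.** *Let $\mu$ be a probability measure on $\Theta$ and let $\tau\le T$ be an $(\mathcal H_t)$-stopping time. Let $L_t(\theta)$ be positive, adapted and jointly measurable for $t\le\tau$, with $L_0=1$. Suppose that on $\{t\le\tau\}$,*
$$\mathbb E_P[L_t(\theta)\,|\,\mathcal H_{t-1},Z_t]=L_{t-1}(\theta),\qquad \mathbb E_P[L_t(\theta)\,\theta^\top V(\varepsilon_t)\,|\,\mathcal H_{t-1},Z_t]=0,\qquad \int L_t\,d\mu=1.$$
*Then some rational law is within total variation distance $P^T(\tau<T)$ of $P^T$.*

*Proof.* Draw $\theta$ from $\mu$. In each wave draw $Z_t$ from its design law. Then draw $\varepsilon_t$ from the density $fL_t(\theta)/L_{t-1}(\theta)$ if $t\le\tau$, and from $(1+q)f$ otherwise. The event $\{t\le\tau\}$ belongs to $\mathcal H_{t-1}$, so this is well defined. Condition (2.1) holds with $\mathcal F_t=\sigma(\theta,\mathcal H_{t-1},Z_t)$.

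On $\{\tau=T\}$, the law of the record has density $\int L_T\,d\mu=1$ relative to $P^T$. The two laws agree on that event, which proves the bound. ∎

**Lemma S.3.** *Let $K=3$ and let $\mu$ be uniform on $\Theta$. Let $L\ge0$ satisfy $\int L\,d\mu=1$ and $R=\int L^2d\mu<\infty$. For every $b\in\mathbb R^3$ there is a field $g:\Theta\to\mathbb R^3$, depending measurably on $(L,b)$, such that*
$$\theta^\top g(\theta)=0,\qquad \int gL\,d\mu=b,\qquad \Big\|\int gL^2d\mu\Big\|\le CR\|b\|,\qquad \sup\|g\|\le CR^2\|b\|,$$
*where $C$ is an absolute constant.*

*Proof.* Put $d\pi=L\,d\mu$ and $\ell=L/R$. Let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$. For $p,v\in\mathbb R^3$ define
$$g_{p,v}(\theta)=\mathbf 1_{\{\ell(\theta)\le2\}}\,\Pi_\theta\big(v+\ell(\theta)p\big),\qquad Q(p,v)=\int\|g_{p,v}\|^2d\pi+R^{-2}\|p\|^2.$$
We first show that
$$Q(p,v)\ge cR^{-2}\big(\|p\|^2+\|v\|^2\big).\tag{S.3}$$
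This is immediate if $\|p\|\ge\|v\|/4$.

Otherwise choose a unit vector $\nu$ orthogonal to $p$ and $v$. For $x\perp\nu$ we have $(x^\top\theta)^2\le\|x\|^2(\|\theta\|^2-(\nu^\top\theta)^2)$. As $\|\theta\|\le1$, this gives $\|\Pi_\theta x\|\ge\|x\|\,|\nu^\top\theta|$. On $\{\ell\le2\}$ it follows that $\|g_{p,v}\|\ge\|v\|\,|\nu^\top\theta|/2$.

Consider the strip $\{\theta\in\Theta:|\nu^\top\theta|<s\}$. The cone joining it to the origin lies in a slab of width $2s$ in the unit ball, so the strip has $\mu$-measure at most $Cs$. By Cauchy–Schwarz its $\pi$-measure is at most $\sqrt{CRs}$, which is at most $1/4$ for $s=c/R$. Since $\int\ell\,d\pi=1$, Markov's inequality gives $\pi(\ell\le2)\ge1/2$. Hence $\|g_{p,v}\|\ge c\|v\|/R$ on a set of $\pi$-measure at least $1/4$. This proves (S.3).

Let $(p,v)$ be the unique minimizer of $Q(p,v)/2-v^\top b$, and put $g=g_{p,v}$. The first-order conditions are
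$$\int g\,d\pi=b,\qquad \int\ell g\,d\pi=-R^{-2}p.$$
They form a nonsingular linear system, which gives measurability. They also imply $Q(p,v)=v^\top b$, so (S.3) yields $\|p\|+\|v\|\le CR^2\|b\|$. The claimed bounds follow from $\|g\|\le\|v\|+2\|p\|$ and $\int gL^2d\mu=R\int\ell g\,d\pi=-p/R$. ∎

**Lemma S.4.** *Consider either of the following potentials.*

*(a) $K=2$, $\theta=(1-x,x)$ and $u=\cosh\Psi$, where $\Psi(x)=\int_{x_0}^xdy/\ell(y)$ and $\ell>0$ is $1/2$-Lipschitz.*

*(b) In orthonormal coordinates $(x,y)$ on the affine hull of $\Theta$, with $x$ scalar, $u$ is a positive multiple of $\exp\Psi$. Here $\Psi=ax+a\|y\|-\log(1+a\|y\|)$ and $\ell=1/a+\|y\|$, for some $a>0$.*

*If $0<e\le\ell$, the first condition in (4.2) holds with $\eta=cue/\ell^2$, where $c\in(0,1]$ depends only on $K$.*

*Proof.* Put $\Delta=\theta'-\theta$ and $\chi(s)=\min\{s^2,|s|\}$. We show in each case that
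$$D_u(\theta',\theta)\ge c\,u(\theta)\,\chi\big(\|\Delta\|_1/\ell(\theta)\big).\tag{S.4}$$
This suffices. The required inequality is trivial when $\|\Delta\|_1\le e/4$, and otherwise $\chi(\|\Delta\|_1/\ell)\ge\|\Delta\|_1e/(4\ell^2)$. Changing the norm in (S.4) affects only the constant.

*(a)* Almost everywhere,
$$u''=\frac{\cosh\Psi-\ell'\sinh\Psi}{\ell^2}\ge\frac u{2\ell^2}.$$
Within distance $\ell(x)$ of $x$, the function $\ell$ stays between $\ell(x)/2$ and $3\ell(x)/2$, and $\Psi$ changes by at most $2$. On that interval $u''\ge cu(x)/\ell(x)^2$. Integrating twice, and using $u''\ge0$ elsewhere, gives (S.4).

*(b)* Write $\Delta=(\Delta x,\Delta y)$ and $\Delta\Psi=\Psi(\theta')-\Psi(\theta)$. Then
$$\frac{D_u(\theta',\theta)}{u(\theta)}=\big(\exp(\Delta\Psi)-1-\Delta\Psi\big)+D_\Psi(\theta',\theta).$$
The first term is at least $c\chi(\Delta\Psi)$.

The $y$-dependent part of $\Psi$ is $a$-Lipschitz. Its Hessian has radial eigenvalue $\ell^{-2}$ and tangential eigenvalue $a/\ell\ge\ell^{-2}$. With $s=\|\Delta y\|/\ell(\theta)$, Taylor's formula therefore gives
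$$D_\Psi(\theta',\theta)\ge\int_0^1\frac{(1-t)s^2}{(1+ts)^2}\,dt=s-\log(1+s)\ge c\chi(s).$$

If $|\Delta x|\le2\|\Delta y\|$, then $s\ge\|\Delta\|/(3\ell)$. Otherwise $|\Delta\Psi|\ge a|\Delta x|/2\ge\|\Delta\|/(3\ell)$. In both cases (S.4) follows. ∎
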